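# Robust Wasserstein k-center Clustering in One Pass: The Trimming Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Robust Wasserstein Center clustering (RWC-clustering), each of $m$ probability measures discards a $\zeta$ fraction of its mass before it is compared with one of $k$ clean centers. We ask how much mass must be discarded when the measures arrive in a stream and a constant approximation ratio is required. For one center, the threshold is exactly $\zeta\ln(e/\zeta)$. Below this level, for every fixed $k$ and every constant ratio, a randomized one-pass algorithm needs $\Omega(m)$ bits, even for clouds of $O(\log m)$ points on the real line. At this level, given an estimate of the optimal radius, one center can be computed in any metric space by storing one measure and one number per atom. For every fixed $k$, the threshold is $(1+o(1))\zeta\ln(1/\zeta)$ as $\zeta\to0$, so its leading term does not depend on $k$. Finally, merge-and-reduce with summaries of $o(m)$ bits achieves no constant ratio at any fixed trimming level below $1$. All lower bounds are unconditional.

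## 1 Introduction

The RWC-clustering problem [Anonymous, 2025] represents a dataset $Q$ of noisy probability measures by $k$ clean ones. It can be written as

$$\min_{|C|\le k}\ \max_{\mu\in Q}\ \min_{\nu\in C}\ \mathcal W_\zeta(\mu,\nu),$$

where $\mathcal W_\zeta$ is the robust Wasserstein distance [Nietert et al., 2022] that trims mass $\zeta$ from the data item and nothing from the center. Since the center is not trimmed, a data item is generally unusable as a center. Anonymous [2025] therefore *purifies* a data item by deleting part of its mass.

For large datasets, that work constructs a coreset whose size is exponential in the doubling dimension of $Q$ and depends on an aspect ratio. Its Remark 4.4 proposes merge-and-reduce [Bentley and Saxe, 1980] for distributed and streaming data. Classical $k$-center needs no such structural parameters: $O(k)$ stored points give a constant ratio in one pass over any metric space [Charikar et al., 2004]. It is natural to hope for the same in the robust setting, perhaps after slightly increasing the trimming level to some $\zeta'>\zeta$.

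We determine how large $\zeta'$ has to be. Throughout, let

$$g(\zeta):=\zeta\ln(e/\zeta).$$

**Our contributions:**

- For fixed $k$ and $\zeta'<g(\zeta)$, every one-pass algorithm with a constant ratio needs $\Omega(m)$ bits (Theorem 4.1). This is exponential in the support size of the hard instances.
- For $k=1$ and a given radius estimate, a deterministic one-pass algorithm attains $\zeta'=g(\zeta)$ (Theorem 3.1).
- For fixed $k$, small $\zeta$ and a given radius estimate, a randomized one-pass algorithm attains $\zeta'=(1+o(1))g(\zeta)$ with ratio $O(k^2)$ (Theorem 3.2).
- If blocks of the data are summarized independently in $o(m)$ bits, as in merge-and-reduce, no fixed $\zeta'<1$ permits a constant ratio (Theorem 4.2).

For one center, the three access models separate as follows.

| Access to the data | Trimming needed for a constant ratio | At $\zeta=0.1$ |
|---|---|---|
| Whole dataset in memory | $\zeta$ suffices | $0.1$ |
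| One pass, small memory | exactly $\zeta\ln(e/\zeta)$ | $0.330\ldots$ |
| Merge-and-reduce, small summaries | no level below $1$ suffices | none |

The middle row does not depend on the approximation ratio. Accepting ratio $1000$ instead of $3$ does not lower the value $0.330\ldots$.

### 1.1 Other related works

**Streaming clustering with outliers** has been studied when entire data items are discarded [McCutchen and Khuller, 2008, de Berg et al., 2023]. Here every item must be served, and the outliers lie inside the items. We know of no earlier streaming lower bound for RWC-clustering.

**Online covering** supplies our update rule. Multiplicative updates give logarithmic competitive ratios, and nested sets show that a logarithm is necessary when decisions are irrevocable [Alon et al., 2009, Buchbinder and Naor, 2009]. We use the entropic projection inequality of Csiszár [1975]. Bhattacharya et al. [2023] also apply entropic projections to covering constraints. Theorem 3.1 is a short application of these ideas.

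**From online to streaming lower bounds.** A streaming algorithm can revise its decisions, so online lower bounds do not apply to it. Building on Goel et al. [2012], Kapralov [2013] showed that the online ratio $1-1/e$ for matching is nevertheless optimal in near-linear space. His stream has several phases, each hiding one important piece among many. We follow that outline. The additional obstacle here is that the algorithm may exceed the optimal radius by an arbitrary constant factor. We overcome it by placing each phase at its own distance scale.

## 2 Preliminaries

**Notations:** Let $(\mathcal X,\mathrm{dist})$ be a metric space, fix $z\ge1$, and let $W$ be the $z$-th Wasserstein distance on the probability measures $\mathcal P(\mathcal X)$. Each input measure has at most $n$ atoms. A *point cloud* is the uniform measure on $n$ points, counted with multiplicity. The function $g$ is increasing on $(0,1]$, and $\zeta<g(\zeta)<1$ for $\zeta\in(0,1)$.

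**Robust clustering:** Following Anonymous [2025], define

$$\mathcal W_\zeta(\mu,\nu):=\min\{W(\hat\mu,\nu):\hat\mu\in\mathcal P(\mathcal X),\ (1-\zeta)\hat\mu\le\mu\},$$

$$\mathsf{cost}_\zeta(Q,C):=\max_{\mu\in Q}\min_{\nu\in C}\mathcal W_\zeta(\mu,\nu).$$

**Definition 2.1 ($(\alpha,\zeta')$-algorithm).** *Let $0<\zeta\le\zeta'<1$ and $\alpha\ge1$. The algorithm is given $k$, $\zeta$ and a radius $r>0$, with the promise that some set of at most $k$ centers has $\mathsf{cost}_\zeta\le r$ on $Q$. With probability at least $2/3$, it must output a set $C\subseteq\mathcal P(\mathcal X)$ of at most $k$ centers with $\mathsf{cost}_{\zeta'}(Q,C)\le\alpha r$.*

An algorithm whose $\mathsf{cost}_{\zeta'}$ is within a factor $\alpha$ of the optimal $\mathsf{cost}_\zeta$ satisfies this definition. Hence our lower bounds also hold when $r$ is not given.

A *one-pass* algorithm reads the measures in an order fixed in advance and computes its output from its final state. Its memory is the size of the state kept between arrivals. In the lower bounds, running time and random bits are free.

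**Partial transport:** For finite measures $c,\mu$ with $c(\mathcal X)\le\mu(\mathcal X)$, let $T(c,\mu)$ be the minimum of $\int\mathrm{dist}^z\,d\pi$ over plans $\pi$ with first marginal $c$ and second marginal at most $\mu$. Put $D:=T^{1/z}$. Then

$$(1-\zeta)\,\mathcal W_\zeta(\mu,\nu)^z=T((1-\zeta)\nu,\mu).\tag{1}$$

**Deletion vectors:** Fix a data item $a=\sum_i a_i\delta_{\xi_i}$ with all $a_i>0$, called the *pivot*. For nonnegative vectors indexed by its atoms, write

$$\langle x,y\rangle:=\sum_i a_ix_iy_i,\qquad \|x\|:=\sum_i a_ix_i,\qquad a\ominus x:=\sum_i a_i(1-x_i)_+\delta_{\xi_i}.$$

Thus $x_i$ is the deleted fraction of atom $i$. The deletions that make the pivot acceptable to $\mu$ form the set

$$\mathcal K(\mu,t):=\{x\ge0: D(a\ominus x,\mu)\le t\}.$$

This set is closed, convex and upward closed, and it contains $\mathbf 1$ (Lemma A.1). For any such set $\mathcal K$ and any $x\in(0,1]^n$, the *entropic projection* is

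$$\mathrm{Proj}(x,\mathcal K):=\arg\min_{s\in\mathcal K\cap[0,1]^n}\ \sum_i a_i\Big(s_i\ln\frac{s_i}{x_i}-s_i+x_i\Big).$$

**Organization:** Section 3 presents the algorithms and Section 4 the lower bounds. Complete proofs are in Appendices A to C.

## 3 Our intuition and algorithms

**Intuition of purification in a stream:** Let $k=1$ and $t=2(1-\zeta)^{1/z}r$. Moving a promised center onto the pivot gives a vector $x^*\in[0,1]^n$ with $\|x^*\|=\zeta$ that lies in every $\mathcal K(\mu,t)$ (Lemma A.1). With all the data in memory, a linear program finds such a vector, which gives ratio $2$ with $\zeta'=\zeta$.

In a stream, we instead keep increasing the deletion vector. Upward closure then ensures that forgotten measures remain served.

### 3.1 Algorithm

**Algorithm 1** Streaming purification

1. Store the first measure as the pivot $a$. Set $x=\zeta\mathbf 1$ and $t=2(1-\zeta)^{1/z}r$.
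2. For each later measure $\mu$, set $x\leftarrow\mathrm{Proj}(x,\mathcal K(\mu,t))$.
3. Output $\nu=(a\ominus x)/(1-\|x\|)$.

**Theorem 3.1 (One center).** *For $k=1$ and every $\zeta\in(0,1)$, Algorithm 1 is a deterministic one-pass $(\alpha,g(\zeta))$-algorithm with*

$$\alpha=2\Big(\frac{1-\zeta}{1-g(\zeta)}\Big)^{1/z}.$$

*It stores one input measure and $O(n)$ real numbers.*

**Intuition for several centers:** When $k$ clusters overlap heavily, we cannot tell which one an arriving measure belongs to. A common deletion vector may then grow by about $\zeta\ln(1/\zeta)$ for each cluster. We spread this growth over the $k$ centers. Whenever the vector becomes too heavy, we record a center, scale the vector down and continue. Scaling retains almost all the information learned so far. The resulting procedure is Algorithm 2 in Appendix B.

**Theorem 3.2 (Several centers).** *Fix $k$ and $z$. For all sufficiently small $\zeta>0$, Algorithm 2 is a randomized one-pass $(104k^2,\zeta')$-algorithm with*

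$$\zeta'=\zeta\ln(1/\zeta)+O_{k,z}\big(\zeta\sqrt{\ln(1/\zeta)}\big).$$

*It stores at most $k$ input measures and $O(kn)$ real numbers.*

**Remark 3.3 (Finite precision).** In both algorithms, every stored deletion coordinate can be rounded up to a multiple of $\eta$ after each update, where $1/\eta$ is an integer. Rounding up preserves feasibility, does not increase the potentials in the proofs, and adds $O(m\eta)$ deleted mass in total. For fixed $k,z,\zeta$ and small $\epsilon>0$, it therefore suffices to keep $O(\log(m/\epsilon))$ bits per coordinate, at the price of an additive $\epsilon$ in $\zeta'$.

**Remark 3.4 (Unknown radius).** Suppose the optimum lies in a known range $[r_{\min},r_{\max}]$ with $r_{\min}>0$. Run one copy for each radius in a geometric grid of ratio $1+\epsilon$ covering this range. Abort a copy if it exceeds $k$ centers or deletes more than $\zeta'$ from a center. Every surviving copy meets its own cost bound, so choosing the smallest surviving radius loses only a factor $1+\epsilon$.

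## 4 Limits of acceleration

**Theorem 4.1 (One-pass lower bound).** *Fix $k,z,\alpha\ge1$, $\zeta\in(0,1)$ and $\zeta\le\zeta'<g(\zeta)$. Every one-pass $(\alpha,\zeta')$-algorithm needs $\Omega(m)$ bits of memory on streams of at most $m$ point clouds in $\mathbb R$, each with $n=O(\log m)$ points. The hidden constants depend only on the fixed parameters.*

**Intuition of the construction:** A single distance scale is not enough. Suppose each measure asks for a set of atoms to be deleted, and the optimum leaves at most $\tau$ atoms of each set undeleted. An algorithm can delete a requested set whenever more than $\alpha^z\tau$ of its atoms remain. At most an $\alpha^{-z}$ fraction of its deletions are then wasted, so a large ratio makes the problem easy.

We arrange the atoms as the leaves of $K$-ary trees, where $K$ is a large multiple of $\alpha^z$. Phase $\ell$ asks for deletions inside nodes of level $\ell$, at a scale where the exact location within a node hardly matters. Afterwards, one child of every live node is revealed to be essentially free of outliers. The algorithm must still delete mass from these children, because one forgotten request was concentrated on them.

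Each phase wastes about $\zeta/K$, and there are about $K\ln(1/\zeta)$ phases. The factor $K$ cancels, and with it the dependence on $\alpha$.

**Independent summaries:** In a *simultaneous protocol*, each of $p$ machines sends one message about its own block of data, and a coordinator outputs the centers. All parties know the parameters and share random bits.

**Theorem 4.2 (Merge-and-reduce lower bound).** *Fix $k,z,\alpha\ge1$ and $0<\zeta\le\zeta'<1$. There is a constant $p$, a power of two, such that every simultaneous $(\alpha,\zeta')$-algorithm on $p$ machines needs messages of $\Omega(m)$ bits. This holds for equal blocks containing at most $m$ point clouds in total, each with $O(\log m)$ points in $\mathbb R$.*

In a balanced merge-and-reduce tree, the summaries at depth $\log_2p$ form such a protocol. The theorem thus covers every way of encoding and merging summaries. It is consistent with the coreset theorem of Anonymous [2025], whose size bound depends on the doubling dimension and aspect ratio of $Q$. It shows that small mergeable summaries require some restriction on $Q$, even when the ground space is a line.

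Let $\zeta_k^*(\zeta)$ be the infimum of the levels $\zeta'$ at which, in every metric space, a constant ratio is achievable in one pass with $O(k)$ stored measures and $\mathrm{poly}(n,\log m)$ further bits. Each of our hard clouds can be encoded in $O(n\log n)$ bits. Theorems 3.1, 3.2 and 4.1 and Remark 3.3 therefore give the following.

**Corollary 4.3.** *For every $\zeta\in(0,1)$, we have $\zeta_1^*(\zeta)=\zeta\ln(e/\zeta)$. For fixed $k$ and $z$, we have $\zeta_k^*(\zeta)=(1+o(1))\,\zeta\ln(1/\zeta)$ as $\zeta\to0$.*

## 5 Conclusion and future work

We determined the trimming needed for one-pass RWC-clustering, exactly for one center and to leading order for any fixed number of centers. We also showed that sequential processing is strictly more powerful than merge-and-reduce for this problem. The exact threshold for $k\ge2$ remains open, as does the trade-off when the ratio may grow with $n$.

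## References

N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 2009.

Anonymous. Robust Wasserstein k-center clustering: Algorithms and acceleration. Submitted to NeurIPS, 2025.

Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *FOCS*, 1996.

J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1980.

S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak. Chasing positive bodies. In *FOCS*, 2023.

N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 2009.

M. Charikar, C. Chekuri, T. Feder, and R. Motwani. Incremental clustering and dynamic information retrieval. *SIAM Journal on Computing*, 2004.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.

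M. de Berg, L. Biabani, and M. Monemizadeh. k-center clustering with outliers in the MPC and streaming model. arXiv:2302.12811, 2023.

A. Goel, M. Kapralov, and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. In *SODA*, 2012.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

M. Kapralov. Better bounds for matchings in the streaming model. In *SODA*, 2013. arXiv:1206.2269.

R. M. McCutchen and S. Khuller. Streaming algorithms for k-center clustering with outliers and with anonymity. In *APPROX*, 2008.

S. Nietert, Z. Goldfeld, and R. Cummings. Outlier-robust optimal transport: Duality, structure, and statistical analysis. In *AISTATS*, 2022.

**Limitations:** The lower bounds concern adversarial arrival orders, and their constants deteriorate quickly with $\alpha$. The algorithms solve one convex program per measure, and we have not optimized their running time.

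## A Other preliminaries

**Lemma A.1 (Partial transport).** *Whenever the masses make the expressions meaningful, the following hold.*

1. *$T(c,\mu)$ is convex and nondecreasing in $c$. The set $\mathcal K(\mu,t)$ is closed, convex and upward closed, and contains $\mathbf 1$.*
2. *$D(c,\mu)\le D(c,\xi)+D(\xi,\mu)$.*
3. *Given $c$ and $a$, there is $c'\le a$ with the same mass as $c$ such that $D(c',\mu)\le D(c,a)+D(c,\mu)$ for all $\mu$.*

*Proof.* (1) Averaging plans gives convexity. Scaling a plan down at each source point gives monotonicity. Each weight of $a\ominus x$ is convex and nonincreasing in $x$, and $a\ominus\mathbf 1=0$. Closedness follows from compactness of the set of plans.

(2) Transport $c$ into $\xi$, and then move each arriving portion according to an optimal plan from $\xi$ into $\mu$. Apply Minkowski's inequality.

(3) Let $c'$ be the second marginal of an optimal plan from $c$ into $a$. Reversing this plan gives $D(c',c)\le D(c,a)$. Apply (2). □

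**Lemma A.2 (Entropic projection).** *Let $\mathcal K$ be closed, convex and upward closed, with $\mathbf 1\in\mathcal K$. Let $x\in(0,1]^n$ and $\hat x=\mathrm{Proj}(x,\mathcal K)$. Then $\hat x\ge x$, and every $v\in\mathcal K\cap[0,1]^n$ satisfies*

$$\langle v,\ln(\hat x/x)\rangle\ge\|\hat x\|-\|x\|.$$

*Proof.* If $\hat x_i<x_i$, raising $\hat x_i$ to $x_i$ preserves feasibility and lowers the objective. Hence $\hat x\ge x>0$. First-order optimality gives $\langle v-\hat x,\ln(\hat x/x)\rangle\ge0$. Finally, $\hat x_i\ln(\hat x_i/x_i)\ge\hat x_i-x_i$. □

The next lemma says that an algorithm that has forgotten a random subset of $B$ can serve it only by serving most of $B$. Write $\mathrm{avg}_A\varphi$ for the average of $\varphi$ over $A$.

**Lemma A.3 (Hidden set).** *Consider the following experiment.*

- *Given a random variable $H$, the $q$-element sets $A_1,\dots,A_M$ are independent and identically distributed.*
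- *A message $\Pi$, with at most $2^S$ possible values, is a function of $(H,A_1,\dots,A_M)$.*
- *An independent uniform index $J\in\{1,\dots,M\}$ is drawn.*
- *A set $B$ is generated from $(H,A_J)$ and fresh randomness. Conditionally on $(H,B)$, the set $A_J$ is a uniform $q$-subset of $B$.*
- *A function $\varphi:B\to[0,1]$ is generated from $(H,\Pi,B)$ and fresh randomness.*

*Then, for every $\epsilon>0$,*

$$\Pr[\mathrm{avg}_{A_J}\varphi\le\epsilon\ \text{ and }\ \mathrm{avg}_B\varphi>2\epsilon]\le e^{-2\epsilon^2q}+\sqrt{S/M}.$$

*Proof.* Given $H$, the set $A_J$ is independent of $J$, and the $A_i$ are independent of one another. Therefore

$$I(A_J;\Pi\mid H)\le I(A_J;\Pi\mid H,J)=\frac1M\sum_iI(A_i;\Pi\mid H)\le\frac{S\ln2}{M}.$$

By Pinsker's inequality, making $A_J$ and $\Pi$ conditionally independent given $H$ changes the law of $(H,A_J,\Pi)$ by at most $\sqrt{S/M}$ in total variation. Generating $B$ and $\varphi$ by the original rules does not increase this distance.

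In the modified experiment, $A_J$ is a uniform $q$-subset of $B$ even conditionally on $(H,\Pi,B,\varphi)$. The inequality of Hoeffding [1963] for sampling without replacement bounds the probability of the event by $e^{-2\epsilon^2q}$. □

We also use the Chernoff bound $\Pr[X>2\lambda]\le e^{-\lambda/3}$, valid for a binomial or hypergeometric variable $X$ with mean at most $\lambda$.

## B Algorithm for several centers

Put $L=\ln(1/\zeta)$, $R=50k^2r$ and $\kappa=(50k^2)^z$. Let $\rho$ be the $z$-th Wasserstein metric for the truncated ground metric $\min\{\mathrm{dist},\,r\zeta^{-1/z}\}$.

Suppose $\rho(a,\mu)\le R$, and fix an optimal coupling for $\rho$. Let $d_\mu$ record the fraction of each atom of $a$ that this coupling moves by at least $r\zeta^{-1/z}$. Markov's inequality bounds this mass, and the rest of the coupling is a plan into $\mu$. Hence

$$\|d_\mu\|\le\kappa\zeta,\qquad D(a\ominus d_\mu,\mu)\le R.\tag{2}$$

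The algorithm divides the stream into cells using balls of random radius, a standard device [Bartal, 1996]. Each cell has its own pivot $a$ and vectors $x,y$.

**Algorithm 2** Streaming purification with $k$ centers

For each arriving $\mu$:

1. ▷ *Assignment.* Assign $\mu$ to the earliest pivot $a$ with $\rho(a,\mu)\le R_a$. If there is none, open a cell with pivot $a=\mu$, set $x=\zeta\mathbf 1$ and $y=0$, and draw $R_a$ uniformly from $\{5r,10r,\dots,50k^2r\}$.
2. ▷ *Projection.* In this cell, compute $\hat x=\mathrm{Proj}(x,\{s\ge0:s+y\in\mathcal K(\mu,R+2r)\})$ and $\delta=\|\hat x\|-\|x\|$.
3. ▷ *Update.* Put $\theta=\min\{1,\zeta\sqrt L/\delta\}$, with $\theta=1$ if $\delta=0$. Put $\omega_\mu=\theta\delta/(\zeta\sqrt L)\in[0,1]$. Set $x\leftarrow x+\theta(\hat x-x)$ and $y\leftarrow y+\omega_\mu d_\mu$.
4. ▷ *End of an epoch.* If $\|x\|\ge\zeta(1+L+3\sqrt L)$, record $a\ominus(x+y)$ and set $x\leftarrow\zeta x/\|x\|$.

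At the end, record $a\ominus(x+y)$ in every cell. Output the recorded measures, normalized to mass one.

The vector $y$ accounts for the difference between the pivot and the other clusters in its cell. It keeps the leading constant in Theorem 3.2 equal to one.

## C Omitted proofs and details

### C.1 One center (Theorem 3.1)

*Proof.* Let $\nu^*$ be a promised center. By (1), $D((1-\zeta)\nu^*,\mu)\le t/2$ for all $\mu\in Q$, including the pivot. Lemma A.1(3) gives $x^*\in[0,1]^n$ with $\|x^*\|=\zeta$ and $x^*\in\mathcal K(\mu,t)$ for all $\mu\in Q$.

Apply Lemma A.2 with $v=x^*$ and sum over the stream. The final vector $x\le\mathbf 1$ satisfies

$$\|x\|-\zeta\le\langle x^*,\ln(x/\zeta)\rangle\le\zeta\ln(1/\zeta).$$

Thus $\|x\|\le g(\zeta)$, so $(1-g(\zeta))\nu\le a\ominus x$. Since $x$ only increases, it lies in every $\mathcal K(\mu,t)$. Monotonicity and (1) give $(1-g(\zeta))\,\mathcal W_{g(\zeta)}(\mu,\nu)^z\le t^z$, as required. □

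### C.2 Several centers (Theorem 3.2)

Let $\nu_1,\dots,\nu_k$ be promised centers. Partition the stream into clusters $Q_j$ with $\mathcal W_\zeta(\mu,\nu_j)\le r$ for $\mu\in Q_j$.

**Lemma C.1.** *There are at most $k$ cells. With probability at least $9/10$, every cluster lies in a single cell.*

*Proof.* Let $\mu\in Q_j$. Couple its retained part with $(1-\zeta)\nu_j$ and its trimmed part with $\zeta\nu_j$. Under the truncated metric, each part costs at most $r^z$. Thus $\rho(\mu,\nu_j)\le2r$, and each cluster has $\rho$-diameter at most $4r$. All radii exceed $4r$, so each cluster contains at most one pivot.

For a given pivot and cluster, at most one of the $10k^2$ possible radii splits the cluster. Each radius is drawn after its pivot is determined. A union bound shows that, with probability at least $9/10$, no ball splits any cluster. In that case, all members of a cluster join the cell of its first member. □

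**Lemma C.2.** *Suppose $Q_j$ lies in the cell of $a$. For each $\mu\in Q_j$ there is $v_\mu\in[0,1]^n$ with $\|v_\mu\|\le\zeta$ such that*

$$d_\mu+v_\mu\in\mathcal K(\mu',R+2r)\quad\text{for all }\mu'\in Q_j.$$

*Proof.* Choose $\bar\mu\le\mu$ of mass $1-\zeta$ with $D(\bar\mu,(1-\zeta)\nu_j)\le r$. Let $c\le\mu$ be the second marginal of the plan in (2). Scale this plan down at each target atom so that its second marginal becomes $\min(c,\bar\mu)$. Since $(c-\bar\mu)_+\le\mu-\bar\mu$, this removes mass at most $\zeta$.

Let $v_\mu$ record the fractions of the atoms of $a$ that were removed. Then $D(a\ominus(d_\mu+v_\mu),\bar\mu)\le R$. Also $D((1-\zeta)\nu_j,\mu')\le r$. Apply Lemma A.1(2) twice. □

*Proof of Theorem 3.2.* Assume the event of Lemma C.1. Take $\zeta$ small enough that $1+4\sqrt L\le L$ and $k\ln(2L)<\sqrt L$. Consider a cell containing $k'$ clusters.

The update for $\mu$ increases $\|x\|$ by $\theta\delta=\omega_\mu\zeta\sqrt L$. Call this amount the *growth* of $\mu$. Each epoch starts with $\|x\|=\zeta$, so at all times

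$$\|x\|\le\zeta(1+L+4\sqrt L)\le2\zeta L.$$

**Growth caused by one cluster.** Follow the cell until $k'$ epochs are complete or the stream ends, whichever comes first. Fewer than $k$ rescalings precede any update in this period. Fix a cluster $Q_j$ in the cell. Call its members *early* up to and including the member at which their total weight $\sum\omega_\mu$ first reaches $1$. If this never happens, all members are early. The early members have total growth less than $2\zeta\sqrt L$.

Suppose there are later members. Let $\bar d$ and $\bar v$ be the averages of $d_\mu$ and $v_\mu$ over the early members, with weights proportional to $\omega_\mu$. When a later member $\mu'$ arrives, we have $y\ge\bar d$. By Lemma C.2, convexity and upward closure, $\bar v+y\in\mathcal K(\mu',R+2r)$.

Consider the potential $\Psi=\langle\bar v,\ln(1/x)\rangle\ge0$ over the whole period. It starts at no more than $\zeta L$. Updates never increase it, and each rescaling increases it by at most $\zeta\ln(2L)$. By concavity of the logarithm and Lemma A.2, the update for a later member of $Q_j$ decreases it by

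$$\Big\langle\bar v,\ln\frac{x+\theta(\hat x-x)}{x}\Big\rangle\ge\theta\langle\bar v,\ln(\hat x/x)\rangle\ge\theta\delta.$$

The total growth of $Q_j$ is therefore at most

$$2\zeta\sqrt L+\zeta L+k\zeta\ln(2L)<\zeta(L+3\sqrt L).\tag{3}$$

**Number of centers.** A complete epoch requires growth at least $\zeta(L+3\sqrt L)$. By (3), fewer than $k'$ epochs are completed. Hence the period considered is the entire stream, and the cell records at most $k'$ measures. Summing over cells gives at most $k$ centers.

**Deleted mass.** By (3), the weights in a cell sum to at most $k(\sqrt L+3)\le2k\sqrt L$. By (2), $\|y\|\le2k\kappa\zeta\sqrt L$. Every recorded measure thus has mass at least $1-\zeta'$, where

$$\zeta'=\zeta\big(1+L+(4+2k\kappa)\sqrt L\big).$$

For small $\zeta$, we have $\zeta'\le1/2$.

**Cost.** Immediately after the update for $\mu$, we have $x+y\in\mathcal K(\mu,R+2r)$. If $\theta=1$, this holds by the projection. Otherwise $\omega_\mu=1$, and it holds by (2). The vector $x+y$ only increases until the next measure of this cell is recorded. By (1), the corresponding center $\nu$ satisfies

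$$\mathcal W_{\zeta'}(\mu,\nu)\le(R+2r)(1-\zeta')^{-1/z}\le104k^2r.\qquad\square$$

### C.3 A common step for the lower bounds

From now on, **each point of a cloud has mass one** when $T$ is evaluated. This multiplies $T$ by $n$.

Both constructions contain a fixed cloud $a$ with $n$ distinct points and further *main clouds*, all supported in a fixed interval. We count $a$ as a main cloud. Given parameters $\epsilon\in(0,1)$ and $E>0$, set

$$K=\Big\lceil\frac{2^{z+3}(2\alpha)^z}{\epsilon}\Big\rceil,\qquad\tau=\frac{2^{z+3}E}{K},\qquad r=\Big(\frac{\tau}{(1-\zeta)n}\Big)^{1/z}.\tag{4}$$

We also add $k-1$ Dirac clouds, at distance more than $2\alpha r$ from the interval and from one another.

**Lemma C.3.**

1. *Suppose deleting at most $\zeta n$ points of $a$ leaves a measure $c^*$ with $T(c^*,\mu)\le\tau$ for all main clouds $\mu$. Then the promise of Definition 2.1 holds.*
2. *There is a fixed map from outputs to vectors $x\in[0,1]^n$ such that, for every correct output, $\sum_ix_i=\zeta'n$ and $T(a\ominus x,\mu)\le\epsilon E$ for all main clouds $\mu$.*

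*Proof.* (1) Use the normalization of $c^*$ and the $k-1$ Dirac measures as centers. Apply (1) and monotonicity.

(2) If one center serves two clouds within $\alpha r$, their trimmed versions are within Wasserstein distance $2\alpha r$. Hence each Dirac cloud needs its own center, and that center serves no main cloud. The remaining center $\nu$ serves all main clouds. It is identifiable as the center that serves $a$.

The measure $c=(1-\zeta')n\nu$ satisfies $T(c,\mu)\le(1-\zeta')n\alpha^zr^z\le\alpha^z\tau$ for all main clouds. Lemma A.1(3) gives $c'=a\ominus x$, depending only on $c$ and $a$, with $T(c',\mu)\le(2\alpha)^z\tau\le\epsilon E$. If an output has no unique center serving $a$, map it to $x=0$. □

### C.4 One-pass lower bound (Theorem 4.1)

**Parameters.** Choose $\epsilon\in(0,\zeta/4)$ such that

$$(1-2\epsilon)\,g(\zeta-2\epsilon)>\zeta'.\tag{5}$$

Take $K$ from (4). Let $p$ be the least integer with $\sigma:=(1-1/K)^p\le\zeta-\epsilon$. Since $K\ge1/\epsilon$, we have $\sigma\ge\zeta-2\epsilon$. For large $m$, put

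$$M=\Big\lfloor\frac{m-k-1}{p}\Big\rfloor,\qquad q=\lceil3K\epsilon^{-2}\ln(20pM)\rceil,\qquad\Lambda=(K-1)(8K^2)^z,$$

$$E=q\Lambda^p,\qquad N=\lceil2pE/\epsilon\rceil,\qquad n=NK^p.$$

Then $M=\Omega(m)$ and $n=O(\log m)$. For $0\le\ell\le p$, define

$$w_\ell=(8K^2)^{p-\ell},\qquad h_\ell=(K-1)^{p-\ell},\qquad q_\ell=\lceil q\Lambda^\ell\rceil.$$

Since $h_\ell w_\ell^z=\Lambda^{p-\ell}$, we have

$$E\le q_\ell h_\ell w_\ell^z\le2E,\qquad q\le q_\ell\le2E\le N.\tag{6}$$

**Geometry.** Take $N$ complete $K$-ary trees of depth $p$. A node of level $\ell$ is a tuple $u=(i_0,\dots,i_\ell)$ with $0\le i_0<N$ and $0\le i_j<K$ for $j\ge1$. Place it at

$$\mathrm{pos}(u)=4\sum_{j\le\ell}i_jw_j.$$

The cloud $a$ consists of the $n$ leaves. Since $4K\sum_{j>\ell}w_j\le w_\ell/K$, the leaves below $u$ lie in

$$I_u=[\mathrm{pos}(u),\ \mathrm{pos}(u)+w_\ell/K].$$

Distinct nodes of level $\ell$ have positions at least $4w_\ell$ apart. This is immediate for siblings. If the nodes first differ at level $j<\ell$, their positions differ by at least $3w_j\ge4w_\ell$.

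For a set $A$ of nodes of level $\ell$, obtain the cloud $\mu_A$ from $a$ as follows. For each $u\in A$, move the $h_\ell$ leftmost leaves below $u$ to the point $\mathrm{pos}(u)+2w_\ell$.

**Lemma C.4.** *For $x\in[0,1]^n$ and a node $u$ of level $\ell$, let $x(u)$ be the sum of $x$ over the leaves below $u$, and put $\varphi(u)=(1-x(u)/h_\ell)_+$. Every set $A$ of nodes of level $\ell$ satisfies*

$$T(a\ominus x,\mu_A)\ge h_\ell w_\ell^z\sum_{u\in A}\varphi(u).$$

*Proof.* For $u\in A$, the interval $I_u$ has mass $K^{p-\ell}-x(u)$ under $a\ominus x$ and mass $K^{p-\ell}-h_\ell$ under $\mu_A$. Thus mass at least $h_\ell\varphi(u)$ must leave $I_u$. Every atom of $\mu_A$ outside $I_u$ is at distance at least $w_\ell$ from it. Sum over these disjoint intervals. □

**The random stream.** Start with $a$ and the Dirac clouds. Let $V_0$ be the set of roots. For $\ell=1,\dots,p$, perform the following phase.

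1. Draw independent sets $A_{\ell,1},\dots,A_{\ell,M}$. Each is obtained by choosing a uniform $q_\ell$-subset of $V_{\ell-1}$ and then an independent uniform child of each chosen node. Append the corresponding $M$ clouds to the stream.
2. Draw a uniform index $J_\ell$, and call $A_\ell^*=A_{\ell,J_\ell}$ the *planted set*.
3. Form $B_\ell$ by choosing one child of every node in $V_{\ell-1}$. Choose the child in $A_\ell^*$ if there is one, and an independent uniform child otherwise.
4. Let $V_\ell$ consist of all other children of nodes in $V_{\ell-1}$.

Finally, append $\mu_{V_p}$. The stream has $pM+k+1\le m$ clouds.

Each node of $V_\ell$ has exactly $h_\ell$ descendants in $V_p$. Moreover,

$$|V_p|=N(K-1)^p=\sigma n,\qquad h_\ell|B_\ell|=N(K-1)^{p-1}=\frac{\sigma n}{K-1}.\tag{7}$$

The set $V_p$ and the leaf sets below the nodes of $B_1,\dots,B_p$ partition the leaves.

**Lemma C.5.** *The promise holds with probability at least $19/20$.*

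*Proof.* Given the earlier phases and $J_\ell$, an unplanted set of phase $\ell$ is independent of $B_\ell$. The size of its intersection with $B_\ell$ is binomial with parameters $q_\ell$ and $1/K$. Except with probability $pMe^{-q/(3K)}\le1/20$, every such intersection has size at most $2q_\ell/K$. Assume this event.

Delete $V_p$ and all leaves below the nodes of the planted sets, and let $c^*$ be the remainder. The number of deleted leaves is at most

$$\sigma n+\sum_{\ell=1}^pq_\ell K^{p-\ell}\le\sigma n+2pEK^p\le(\sigma+\epsilon)n\le\zeta n.$$

We have $T(c^*,a)=T(c^*,\mu_{V_p})=0$.

Now let $A$ be a set of phase $\ell$. Only the undeleted leaves displaced in $\mu_A$ need to move. Consider a node $u\in A$.

**Case 1:** $u\in V_\ell$ or $u\in A_\ell^*$. At least $h_\ell$ leaves below $u$ are deleted, and exactly $h_\ell$ are displaced. We can therefore match the undeleted displaced leaves to deleted undisplaced leaves within $I_u$. This costs at most $h_\ell(w_\ell/K)^z\le h_\ell w_\ell^z/K$.

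**Case 2:** Otherwise, $A$ is unplanted and $u\in B_\ell$. There are at most $2q_\ell/K$ such nodes. Move the undeleted displaced leaves to $\mathrm{pos}(u)+2w_\ell$, at cost at most $h_\ell(2w_\ell)^z$.

By (6),

$$T(c^*,\mu_A)\le q_\ell h_\ell w_\ell^z\,\frac{1+2^{z+1}}{K}\le\frac{2^{z+3}E}{K}=\tau.$$

Apply Lemma C.3(1). □

*Proof of Theorem 4.1.* Suppose an algorithm uses $S\le M/(20p)^2$ bits. By Lemma C.5, it is correct on the random stream with probability at least $\frac23\cdot\frac{19}{20}>\frac12$. Fix its random bits so that this remains true. Let $x$ be the vector from Lemma C.3(2), and define $\varphi$ as in Lemma C.4.

Apply Lemma A.3 to phase $\ell$. Let $H$ contain all choices from earlier phases, let $\Pi$ be the memory state after phase $\ell$, and let $B=B_\ell$. Given $H$, all admissible pairs $A_\ell^*\subseteq B_\ell$ are equally likely. Hence $A_\ell^*$ is a uniform $q_\ell$-subset of $B_\ell$ given $(H,B_\ell)$. The rest of the stream is generated from $V_\ell$ and fresh randomness, and $V_\ell$ is determined by $(H,B_\ell)$. Thus $\varphi$ has the dependence required by the lemma.

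Summing over the phases, the exceptional events have total probability at most

$$p\big(e^{-2\epsilon^2q}+\sqrt{S/M}\big)\le\frac1{10}.$$

There is therefore an outcome in which the output is correct and no exceptional event occurs. Fix such an outcome.

Lemmas C.3(2) and C.4, together with (6), give $\mathrm{avg}_{A_\ell^*}\varphi\le\epsilon$ for every $\ell$. Consequently $\mathrm{avg}_{B_\ell}\varphi\le2\epsilon$. Since $x(u)\ge h_\ell(1-\varphi(u))$, Equation (7) yields

$$\sum_{u\in B_\ell}x(u)\ge(1-2\epsilon)\frac{\sigma n}{K-1}.$$

For the last cloud, the same two lemmas give

$$\sum_{u\in V_p}(1-x(u))\le\epsilon E\le\epsilon N\le\epsilon\sigma n.$$

Add these estimates over the partition of the leaves. Using $\ln(1/\sigma)=p\ln\big(1+\frac1{K-1}\big)\le\frac p{K-1}$, we obtain

$$\zeta'=\frac1n\sum_ix_i\ge(1-2\epsilon)\,\sigma\Big(1+\frac p{K-1}\Big)\ge(1-2\epsilon)\,g(\sigma)\ge(1-2\epsilon)\,g(\zeta-2\epsilon).$$

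This contradicts (5). Hence $S>M/(20p)^2=\Omega(m)$. □

### C.5 Merge-and-reduce lower bound (Theorem 4.2)

*Proof.* Put $\epsilon=(1-\zeta')/4$ and take $K$ from (4). Choose a power of two $p$ with $K/(K+p)\le\min\{\zeta/2,\epsilon\}$. Set

$$M=\lfloor m/p\rfloor-k,\quad E=q=\lceil3K\epsilon^{-2}\ln(20pM)\rceil,\quad b=\lceil2q/\zeta\rceil,\quad n=(K+p)b.$$

Let $a=\{4,8,\dots,4n\}$. For a set $A$ of its points, let $\mu_A$ be the cloud in which these points are shifted right by $2$. Every atom of $\mu_A$ is at distance at least $2$ from each point of $A$, so

$$T(a\ominus x,\mu_A)\ge\sum_{u\in A}(1-x_u).\tag{8}$$

Partition the points uniformly at random into a set $U$ of size $Kb$ and sets $B_1,\dots,B_p$ of size $b$. Machine $i$ receives $a$, the Dirac clouds and $M$ clouds $\mu_{A_{i,j}}$. At a uniform index $J_i$, the *planted set* $A_{i,J_i}$ is a uniform $q$-subset of $B_i$. The other sets are uniform $q$-subsets of $U\cup B_i$. All these choices are independent given the partition.

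**The promise.** Delete $U$ and the planted sets. This removes at most $Kb+pq\le\zeta n$ points. Except with probability $pMe^{-q/(3K)}\le1/20$, each unplanted set has at most $2q/K$ points outside $U$. Shifting its undeleted points then costs at most $2^{z+1}q/K\le\tau$. The planted sets and $a$ cost nothing. By Lemma C.3(1), the promise holds with probability at least $19/20$.

**The messages.** Suppose all messages have $S\le M/(20p)^2$ bits. Fix the shared random bits so that the protocol is correct with probability greater than $1/2$. Let $x$ be given by Lemma C.3(2), and put $\varphi=1-x$.

Apply Lemma A.3 to machine $i$, with $H=U\cup B_i$ and $B=B_i$. Given $H$, the set $B_i$ is a uniform $b$-subset of $H$. Hence the machine's $M$ sets are independent uniform $q$-subsets of $H$, independent of $J_i$. Given all of these, $B_i$ is a uniform $b$-subset of $H$ containing the planted set. The other machines' inputs can be generated from $(H,B_i)$ and fresh randomness. The hypotheses of the lemma therefore hold.

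As before, the $p$ exceptional events have total probability at most $1/10$. Fix a correct outcome that avoids them. By (8) and Lemma C.3(2), $\varphi$ has average at most $\epsilon$ on each planted set. It therefore has average at most $2\epsilon$ on each $B_i$. Thus

$$\zeta'n\ge(1-2\epsilon)\,pb\ge(1-2\epsilon)(1-\epsilon)\,n\ge(1-3\epsilon)\,n>\zeta'n,$$

a contradiction. □
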